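# The Cost of Finitely Many Service Levels in Electric Vehicle Charging

Claude

*Autonomous unpublished manuscript*

**Abstract.** A charging facility can let each user name a deadline, or it can offer $L$ fixed charging rates, with an energy price for each and a fee for idle parking. Santoyo, Nilsson and Coogan studied the resource use of a given tariff of either kind. We determine how close the best tariff of the second kind comes to the best of the first. Tariffs do not change over time, and each user's demand, impatience and desired stay are independent, with mild regularity conditions. The cost is a weighted sum of power variance, occupancy and waiting cost.

If a positive fraction of users would ideally finish charging exactly when they wish to leave, the loss is $(K+o(1))/L$ with $K>0$, rather than the $O(1/L^2)$ familiar from priority pricing. We give $K$ explicitly, with a lower bound over all rates, prices and fees and a matching construction. The usual assumption that faster charging costs more raises $K$ exactly when some users desire a rate below an explicit threshold, and the factor can be arbitrarily large. In the same regime, with a fixed budget for the mean stay and a fixed overload probability below one half, order $\sqrt\lambda$ levels are necessary and sufficient to keep the extra power supply bounded as the arrival rate $\lambda$ grows.

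## 1 Introduction

An electric vehicle (EV) parked at a shop or workplace often stays longer than it needs to charge. The facility can use this time to charge slowly, which smooths its power draw at no cost in parking. To use all of this time it must match the rate to each stay. With only a few rates, some vehicles finish early and others keep their drivers waiting.

The paper [12], building on [10] and [11], models both arrangements. In its *defined service level* (DSL) model, users choose among $L$ rates. In its *prescribed deadline* (PD) model, they choose when to leave. It studies occupancy and power under a given tariff, and [13] studies sensitivity to errors in the user model. In [8], the rates that minimize power variance plus deadline penalties are found when every rate is available. To our knowledge, the gap between the best DSL tariff and the best PD tariff has not been determined.

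Finite menus are well studied elsewhere. In [14] and [15], $L$ options lose $O(1/L^2)$ in priority service and in one-dimensional nonlinear pricing. The paper [1] connects such losses to quantization and treats several products. In [4], a list of $L$ prices is shown to lose a worst-case share of revenue of order $1/L$. Closest in geometry are quantization under absolute error [3] and timetable design [2], [9]. These give $1/L$ laws and square-root spacing rules, but the objective there is the same cost that determines which option is chosen.

At a charging facility the operator and the user disagree. The operator cares about power and parking, while the user cares about money and time and has a private impatience factor. Moreover, [12] requires faster levels to cost more. We show that this requirement can prevent prices from aligning the two sides, even on an arbitrarily fine menu, and we compute the resulting loss.

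We make three contributions. First, Theorem 3 gives the exact leading constant $K$ of the loss under the best DSL tariff. Second, Corollary 4 determines when the ordering of prices raises this constant. When it does, and waiting cost has positive weight, the best parking fee is strictly below the cost of a parking spot. Third, Theorem 5 converts the loss into the power supply needed for a given guarantee. It concerns the true overload probability, so no sharper concentration inequality can remove the gap.

Several ingredients are borrowed. The benchmark rates in Proposition 1 are those of [8]. The calculation for directly assigned rates follows the classical method of [3], [9]. We also use marginal-cost pricing and the envelope argument of mechanism design [7]. The new part is the sharp analysis over all ordered prices, including irregular ones.

Section 2 gives the model, Section 3 the results, and Section 4 a numerical example. Section 5 concludes, and the Appendix holds the remaining proofs.

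### 1.1 Notation

We write $[y]_+=\max(0,y)$, $|I|$ for the length of an interval $I$, and $\mathbb E[Y;G]$ for $\mathbb E[Y\mathbf 1_G]$. The symbol $\mathbb E_\alpha$ denotes expectation over $\alpha$ alone. The standard normal distribution function is $\Phi$, and $z_\gamma=\Phi^{-1}(1-\gamma)$.

## 2 EV Charging Facility Model Formulation

A user arrives with an energy demand $x$, an impatience factor $\alpha$ and a desired stay $\xi$. A user charged at the constant rate $r\in(0,R^{\max}]$ stays for $\theta=\max\{\xi,x/r\}$. We call $s=1/r$ the *pace*, in hours per kWh, and $\tau=\xi/x$ the *desired pace*. Charging ends late if $s>\tau$.

**Assumption 1 (Users).** Arrivals are Poisson with rate $\lambda$, and users are i.i.d. The variables $x,\alpha,\xi$ are independent, nonnegative and bounded, and $x$ is bounded away from zero. The law of $\alpha$ has no atoms and has support $[\alpha_{\min},\alpha_{\max}]$. The measure $S\mapsto\mathbb E[x;\tau\in S]$ has a continuous density $f$ on $(0,\infty)$. An atom at $\tau=0$ is allowed.

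The full support of $\alpha$ and the continuity of $f$ are additions to [12]. Continuity holds if $x$ has a density and $\xi$ has a bounded density $f_\xi$ on $(0,\infty)$. In that case $f(\tau)=\mathbb E[x^2f_\xi(\tau x)]$ is a multiplicative convolution of an integrable function with a bounded one.

### 2.1 Defined Service Level (DSL) Model

A DSL tariff consists of a menu of at most $L$ paces, a price $V(s)>0$ per kWh for each, and a fee $F\ge0$ per idle hour. A user picks a pace on the menu that minimizes the cost per kWh

$$V(s)+\alpha[s-\tau]_++F[\tau-s]_+ . \tag{1}$$

Ties are broken in a fixed order. We denote the choice by $s(\tau,\alpha)$. As in [12], we impose the following unless stated otherwise.

**Assumption 2 (Ordered Prices).** If $s<s'$ are on the menu, then $V(s)>V(s')$.

### 2.2 Prescribed Deadline (PD) Model

A PD tariff is a price function $P(x,u)$. A user picks the deadline $u\ge\xi$ that minimizes $P(x,u)+\alpha(u-\xi)$ and is charged at rate $x/u$. The tariff must keep this rate at most $R^{\max}$.

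A *rule* is any measurable assignment of a rate to each user from that user's own parameters. Tariffs of both kinds induce rules.

### 2.3 Resource Use and Cost

Let $m=\mathbb E[\theta]$ and $v=\mathbb E[xr]$. In steady state, the number $\eta$ of vehicles present is Poisson with mean $\lambda m$. The total power $Q$ has mean $\lambda\mathbb E[x]$ and variance $\lambda v$ (Appendix A.4). Since the mean power does not depend on the rule, we measure a rule by

$$J=v+c^2m+\kappa\,\mathbb E[\alpha(\theta-\xi)] . \tag{2}$$

**Assumption 3 (Weights).** The weights satisfy $c>0$, $\kappa\ge0$ and $c^2+\kappa\alpha_{\max}<(R^{\max})^2$.

For $\kappa>0$, the quantity $J/\kappa$ is a social cost in which an occupied spot costs $c^2/\kappa$ per hour. For $\kappa=0$, only the two resources of [12] count.

Let $J_L$ be the infimum of $J$ over DSL tariffs with at most $L$ levels. Let $J_L^{\rm dir}$ be its infimum over all rules that use at most $L$ rates, as if the operator assigned them directly.

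**Problem Statement 1.** Find the leading term, as $L\to\infty$, of the gap between $J_L$ and the cost of the best PD tariff. Find the extra power supply that an $L$-level facility needs to give the same guarantees on $\eta$ and $Q$ as a PD facility.

## 3 Main Results

Assumptions 1 and 3 hold throughout this section. We first find the best PD tariff and describe user choice on a DSL menu. We then state and prove the two theorems.

### 3.1 The Best PD Tariff

Put $A=c^2+\kappa\alpha$. Then $J=\mathbb E[x\varphi(s)]$, where

$$\varphi(s)=1/s+A[s-\tau]_++c^2\tau .$$

This function is strictly convex. Its minimizer is

$$s^*=\max\{\tau,\hat s(\alpha)\},\qquad \hat s(\alpha)=A^{-1/2}.$$

**Proposition 1.** *Every rule has $J\ge J^*:=\mathbb E[x\varphi(s^*)]$, and some PD tariff attains $J^*$.*

**Proof.** The inequality holds user by user, and $1/s^*<R^{\max}$ by Assumption 3. If $\kappa>0$, the price $P=(x^2/u+c^2u)/\kappa$ makes the user's total cost $x\varphi(u/x)/\kappa$. If $\kappa=0$, take $P=D[x/c-u]_+$ with $D>\alpha_{\max}$. In both cases almost every user picks $u=xs^*$. ∎

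Write $d=\varphi(s)-\varphi(s^*)\ge0$, so that $J-J^*=\mathbb E[xd]$. Call a user *unhurried* if $\tau>\hat s(\alpha)$, or equivalently if

$$p:=\frac1{A\tau^2}<1 .$$

These users would ideally finish exactly at their desired departure. For them,

$$d=Ap\,[\tau-s]_++A(1-p)\,[s-\tau]_++\frac{(s-\tau)^2}{s\tau^2}. \tag{3}$$

For all other users,

$$d=A\,(s-\hat s(\alpha))^2/s\qquad\text{whenever } s\ge\tau. \tag{4}$$

### 3.2 User Choice under the DSL Model

Fix a DSL tariff and an interval $I=[\tau_1,\tau_2]\subset(0,\infty)$. Let $n_I$ be the number of menu paces in the interior of $I$. For $\alpha>0$, let $q_I(\alpha)$ be the fraction of $I$, by length, on which $s(\tau,\alpha)>\tau$. Define

$$b_I(\alpha)=(F+\alpha)q_I(\alpha)-F,\qquad e_I(\alpha)=\sum_{i=1}^2|s(\tau_i,\alpha)-\tau_i| .$$

**Proposition 2.** *For positive $\alpha,\beta\le\alpha_{\max}$, the following hold.*

1. *For any assignment $s(\tau,\alpha)$ from the menu,*
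$$\int_I[s-\tau]_+\,d\tau\ge\frac{q_I^2|I|^2}{2(n_I+1)},\qquad \int_I[\tau-s]_+\,d\tau\ge\frac{(1-q_I)^2|I|^2}{2(n_I+1)} .$$
2. *If users minimize (1), then*
$$|b_I(\alpha)-b_I(\beta)|\le\alpha_{\max}\big(e_I(\alpha)+e_I(\beta)\big)/|I| .$$
3. *If also Assumption 2 holds and $e_I(\alpha)<|I|$, then*
$$-(F+\alpha)\,e_I(\alpha)/|I|\le b_I(\alpha)\le\alpha .$$

The proof is in Appendix A.1. Consider users whose pace is close to the one they desire. By the proposition, their late fraction is close to

$$q=\frac{F+b}{F+\alpha} \tag{5}$$

for a single number $b\ge0$ that does not depend on $\alpha$. This is true however irregular the menu and the prices are. The number $b$ is the average discount per extra hour of charging. We set $q=1$ when $F=\infty$.

### 3.3 The Loss with $L$ Service Levels

Let $s_-=\hat s(\alpha_{\max})$ and $s_+=\hat s(\alpha_{\min})$. For $\kappa>0$, let $b^\circ(\tau)=(\tau^{-2}-c^2)/\kappa$, the inverse of $\hat s$. Define the set of available discounts

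$$B(\tau)=\begin{cases}\{b^\circ(\tau)\}& s_-<\tau<s_+,\\ [0,\alpha_{\min}]&\tau\ge s_+ .\end{cases}$$

If $\kappa=0$, then $s_-=s_+=1/c$ and only the second case occurs. For $\tau>s_-$, with $q$ as in (5), put

$$w_F(\tau)=\min_{b\in B(\tau)}\mathbb E_\alpha\Big[A\big(p(1-p)+(q-p)^2\big);\,p<1\Big],$$

$$w_{\rm dir}(\tau)=\mathbb E_\alpha\big[Ap(1-p);\,p<1\big].$$

These expressions come from the identity

$$p(1-q)^2+(1-p)q^2=p(1-p)+(q-p)^2 . \tag{6}$$

The operator would like a fraction $p$ of users to finish late, and $(q-p)^2$ is the cost of missing that target. Finally, define

$$K(F)=\frac12\Big(\int_{s_-}^\infty\!\sqrt{f w_F}\,d\tau\Big)^2,\qquad K_{\rm dir}=\frac12\Big(\int_{s_-}^\infty\!\sqrt{f w_{\rm dir}}\,d\tau\Big)^2. \tag{7}$$

On $\{p<1\}$ we have $0\le q\le1$. By bounded convergence, $w_F$ is continuous in $\tau$ except possibly at $s_+$, and $K(F)$ is continuous on $[0,\infty]$. Let

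$$K=\min_{0\le F\le\infty}K(F).$$

**Theorem 3.** *Under Assumptions 1 and 3, the following hold as $L\to\infty$.*

1. *$L(J_L-J^*)\to K$. If a sequence of $L$-level tariffs with ordered prices attains this limit, every limit point of its parking fees minimizes $K(\cdot)$.*
2. *$L(J_L^{\rm dir}-J^*)\to K_{\rm dir}$. Moreover, $J_L^{\rm dir}$ is the infimum of $J$ over $L$-level DSL tariffs when Assumption 2 is dropped.*
3. *If unhurried users have positive probability, then $K\ge K_{\rm dir}>0$. Otherwise $J_L-J^*=O(L^{-2})$.*

**Proof.**

*Statement 1, lower bound.* Take any sequence of tariffs with $L\to\infty$ along which $L(J-J^*)$ has a finite limit and the fees $F_L$ tend to some $F\in[0,\infty]$. We show that this limit is at least $K(F)$. By compactness of $[0,\infty]$, this gives both the lower bound and the claim about fees.

Since $\mathbb E[xd]\to0$, we may pass to a subsequence along which $d\to0$ almost surely. Convexity of $\varphi$ then gives $s(\tau,\alpha)\to s^*$ almost surely. Let

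$$\Omega=\{\tau>s_-:\ \tau\ne s_+,\ f(\tau)>0\}.$$

Call $\tau\in\Omega$ *good* if the convergence holds at $\tau$ for almost every $\alpha$. By Fubini's theorem, almost every point of the open set $\Omega$ is good.

Fix $I=[\tau_1,\tau_2]\subset\Omega$ with good endpoints. Let $G$ be the set of $\alpha>0$ in $[\alpha_{\min},\alpha_{\max}]$ such that $\hat s(\alpha)<\tau_1$ and the convergence holds at both endpoints. Then $e_I(\alpha)\to0$ for $\alpha\in G$. We identify the limit of $q_I$ on $G$.

If $F=\infty$, Proposition 2(3) gives $q_I(\alpha)\ge F_L/(F_L+\alpha)-o(1)$, so $q_I\to1$.

If $F<\infty$, Proposition 2(2) and (3) show that, along a further subsequence, $b_I(\alpha)$ has one limit $b$ for all $\alpha\in G$, with $0\le b\le\inf G$. Thus $q_I$ converges to (5). There are two cases.

- *Case $I\subset(s_+,\infty)$.* Here $\inf G=\alpha_{\min}$, so $b\in B(\tau_1)$.

- *Case $I\subset(s_-,s_+)$.* Here $\inf G=b^\circ(\tau_1)$, by full support. We claim that $b\ge b^\circ(\tau_2)$.

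  Fix $\alpha\in G$ and let $s_i=s(\tau_i,\alpha)$, so that $s_i\to\tau_i$. The fees are bounded, so identity (A.1) of the Appendix gives $V(s_1)-V(s_2)\to b|I|$. For almost every $\beta\in(b^\circ(\tau_2),b^\circ(\tau_1))$, the choice $s'=s(\tau_1,\beta)$ tends to $\hat s(\beta)\in(\tau_1,\tau_2)$. Eventually $s'<s_2$, so $V(s')>V(s_2)$. Since this user prefers $s'$ to $s_1$,
  $$V(s_1)-V(s_2)\ge V(s_1)-V(s')\ge\beta(s'-\tau_1)-o(1).$$
  Hence $b|I|\ge\beta(\hat s(\beta)-\tau_1)$, and letting $\beta\downarrow b^\circ(\tau_2)$ proves the claim.

  On $G$ we have $\alpha>b^\circ(\tau_1)>0$. Replacing $b$ by $b^\circ(\tau_1)$ in (5) therefore changes $q$ by at most $1-b^\circ(\tau_2)/b^\circ(\tau_1)=O(|I|)$.

Let $E_I=\mathbb E[xd;\tau\in I]$ and $f_I=\min_I f$. On $I\times G$ we have $Ap\ge\tau_2^{-2}$ and $A(1-p)\ge A-\tau_1^{-2}>0$. By (3), Proposition 2(1) and the independence of $\alpha$,

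$$(n_I+1)E_I\ge\tfrac12f_I|I|^2\,\mathbb E_\alpha\big[\tau_2^{-2}(1-q_I)^2+(A-\tau_1^{-2})q_I^2;\,G\big]. \tag{8}$$

Bounded convergence and (6) now give

$$\liminf\,(n_I+1)E_I\ge\tfrac12f_I|I|^2\big[w_F(\tau_1)-O(|I|)\big]_+ .$$

The implied constant is uniform over intervals in a fixed compact subset of $\Omega$.

Take $k$ such intervals with disjoint interiors, and a subsequence that works for all of them. Since $\sum_I(n_I+1)\le L+k$, the Cauchy–Schwarz inequality gives

$$(L+k)(J-J^*)\ge\Big(\sum_I\sqrt{(n_I+1)E_I}\Big)^2 .$$

Therefore

$$\lim L(J-J^*)\ge\frac12\Big(\sum_I|I|\sqrt{f_I\,[w_F(\tau_1)-O(|I|)]_+}\Big)^2 .$$

Refine the intervals within a finite union of compact subintervals of $\Omega$, and then let that union increase to $\Omega$. The right side tends to $K(F)$.

*Statement 1, upper bound.* Fix $F<\infty$, and fix $T>s_+$ with $\tau\le T$ almost surely. Let $b(\tau)$ attain the minimum in $w_F(\tau)$. This function is continuous except possibly at $s_+$. Indeed, either $B(\tau)$ is a single point, or $b(\tau)$ minimizes over a fixed interval a strictly convex quadratic whose coefficients are continuous in $\tau$.

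Let $g$ be a positive continuous probability density on $[s_-,T]$. Choose paces $s_-=s_1<\dots<s_L=T$ that cut this interval into cells of equal $g$-mass. Let $\Delta_i=s_{i+1}-s_i$ and $\Delta=\max_i\Delta_i=O(1/L)$. Choose positive $\varepsilon_L\to0$ with $\mathbb P(\alpha\le\varepsilon_L)\le L^{-2}$, and set

$$V(s)=1+\int_s^T\max\{b(y),\varepsilon_L\}\,dy . \tag{9}$$

These prices satisfy Assumption 2.

Suppose $\alpha>\max\{\varepsilon_L,\alpha_{\min}\}$. The integrand in (9) is above $\alpha$ to the left of $\hat s(\alpha)$ and below $\alpha$ to its right. So (1), as a function on $[s_-,T]$, decreases up to $s^*$ and increases afterwards. The user therefore picks an endpoint of the cell containing $s^*$.

Three groups contribute only $O(L^{-2})$ to $\mathbb E[xd]$:

- Users with $\alpha\le\varepsilon_L$ have mass $O(L^{-2})$ and bounded $d$.
- Other users with $\tau\le\hat s(\alpha)-\Delta$ have $d=O(L^{-2})$, by (4).
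- Other users with $|\tau-\hat s(\alpha)|\le\Delta$ have mass $O(1/L)$ and $d=O(1/L)$.

It remains to sum, for each $\alpha$, over the cells to the right of $\hat s(\alpha)$. In such a cell let $b_i=(V(s_i)-V(s_{i+1}))/\Delta_i$. Comparing (1) at the two endpoints shows that, apart from a tie, the user finishes late exactly when

$$s_{i+1}-\tau<q_i\Delta_i,\qquad q_i=\frac{F+b_i}{F+\alpha}\in(0,1).$$

By (3), with $p$ evaluated at $s_i$, the cell contributes

$$\tfrac12\Delta_i^2\Big(f(s_i)A\big[p(1-q_i)^2+(1-p)q_i^2\big]+o(1)\Big),$$

uniformly in $i$ and $\alpha$. Also $L\Delta_i\,g(s_i)\to1$ uniformly. Summing over the cells, averaging over $\alpha$ and using (6) gives

$$L(J-J^*)\to\int_{s_-}^T\frac{f w_F}{2g}\,d\tau .$$

Take $g$ proportional to a positive continuous majorant of $\sqrt{fw_F}$ with nearly the same integral. The limit is then at most $K(F)$ plus an arbitrarily small amount. Continuity of $K(\cdot)$ at $\infty$ gives $\limsup L(J_L-J^*)\le K$.

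*Statement 2.* For a given menu, the best rule minimizes $\varphi$ user by user, so it depends only on $(\tau,\alpha)$. Inequality (8) holds for it with $G=\{\alpha:\hat s(\alpha)<\tau_1\}$. By (6), the expectation in (8) is at least $w_{\rm dir}(\tau_1)-O(|I|)$, whatever $q_I$ is. The Cauchy–Schwarz step gives the lower bound $K_{\rm dir}$.

For the upper bound, use the same kind of grid and assign each user an endpoint of the cell containing $s^*$. In cells to the right of $\hat s(\alpha)$, use the threshold $q_i=p$. The same calculation gives $K_{\rm dir}$.

Now drop Assumption 2 and post the marginal-cost tariff

$$V(s)=(1/s+c^2s)/\kappa',\qquad F=c^2/\kappa' . \tag{10}$$

If $\kappa'=\kappa>0$, then (1) equals $\varphi(s)/\kappa$, so users follow the best rule for the menu. If $\kappa=0$, users minimize $\varphi(s)+\kappa'\alpha[s-\tau]_+$, and $J$ tends to its least value for the menu as $\kappa'\downarrow0$.

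*Statement 3.* We have $w_F\ge w_{\rm dir}>0$ on $(s_-,\infty)$. Unhurried users have positive probability exactly when $f$ is not identically zero there. If $f$ vanishes there, only the three $O(L^{-2})$ groups in the construction contribute. ∎

In particular, the free parking model of [11], [12], in which $\xi=0$, has loss $O(L^{-2})$. The slower convergence comes from users who have a reason to stay.

The price (10) is smallest at the rate $c$ and rises again for slower rates. Assumption 2 forbids this. The next result shows that no ordered tariff can make up for it.

**Corollary 4.**

1. *$K>K_{\rm dir}$ if and only if $\mathbb P(\tau>1/c)>0$.*
2. *If $\mathbb P(\tau>1/c)>0$ and $\kappa>0$, every minimizer of $K(\cdot)$ is strictly below the hourly cost $c^2/\kappa$ of a spot.*
3. *If $\kappa=0$, then for every admissible law of $\alpha$, the ratio $K/K_{\rm dir}$ is unbounded over the admissible laws of $x$ and $\xi$.*

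The proof is in Appendix A.2.

### 3.4 Power Supply for a Given Guarantee

Since $\eta$ is Poisson, a guarantee $\mathbb P(\eta<\mathcal M)\ge1-\delta$ is equivalent to a budget $m\le\bar m$. Fix $\bar m>\mathbb E\max\{\xi,x/R^{\max}\}$. Take $\kappa=0$, and define $c<R^{\max}$ by

$$\mathbb E\max\{\xi,x/c\}=\bar m .$$

Let $v^*=\mathbb E[x/s^*]$. Every rule within the budget satisfies

$$v-v^*=J-J^*+c^2(\bar m-m)\ge J-J^*\ge0 . \tag{11}$$

The PD tariff of Proposition 1 has $m=\bar m$ and $v=v^*$. Let $v_L$ be the infimum of $v$ over $L$-level DSL tariffs within the budget. Such tariffs exist, since the single rate $c$ is one.

The *supply* of a tariff is $\inf\{\mathcal R:\mathbb P(Q<\mathcal R)\ge1-\gamma\}$. Let $\mathcal R_L$ and $\mathcal R_{\rm PD}$ be the infima of the supply over $L$-level DSL tariffs and over PD tariffs within the budget.

**Theorem 5.** *In this setting, suppose $\mathbb P(\tau>1/c)>0$ and $0<\gamma<1/2$. Then $L(v_L-v^*)\to K>0$. There are positive numbers $K_L\to K$, independent of $\lambda$ and $\gamma$, such that*

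$$\left|\mathcal R_L-\mathcal R_{\rm PD}-\frac{z_\gamma K_L}{2\sqrt{v^*}}\cdot\frac{\sqrt\lambda}{L}\right|\le\frac{2R^{\max}}{\Phi'(z_{\gamma/2})} \tag{12}$$

*for all $L\ge1$ and all $\lambda\ge4(R^{\max})^2/(\gamma^2v^*)$. Hence, as $\lambda\to\infty$ with $\bar m$ and $\gamma$ fixed, the extra supply stays bounded if and only if $\liminf L/\sqrt\lambda>0$.*

**Proof.** By (11) and Theorem 3, $\liminf L(v_L-v^*)\ge K>0$.

For the reverse inequality, take the tariff (9) with $L-1$ levels. Users with $\tau>1/c$ who finish late add an amount $a_L=O(1/L)$ to $m$. To recover it, add the pace $1/c-h$ at the price $V(1/c)+\varepsilon_Lh$, where $h=O(1/L)$ is chosen below. This pace is allowed for large $L$, because $c<R^{\max}$.

No user with $\tau>1/c$ takes the new level. Apart from a set of mass $O(L^{-2})$, all users with $\tau\le1/c-h$ take it, and those with $1/c-h<\tau\le1/c$ take either it or $1/c$. The latter group has mass $O(h)$. So $J$ changes by $O(L^{-2})$, by (4), and

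$$m-\bar m=a_L-\mu h+O(L^{-2}),\qquad\mu=\mathbb E[x;\tau\le1/c].$$

Here $\mu>0$, since $\bar m>\mathbb E[\xi]$. Choose $h=a_L/\mu+L^{-3/2}$. For large $L$ the budget holds, and $\bar m-m=o(1/L)$. The equality in (11) and the upper bound in Theorem 3 give $\limsup L(v_L-v^*)\le K$.

Put $K_L=2L\sqrt{v^*}(\sqrt{v_L}-\sqrt{v^*})$, so that $K_L\to K$. Each $K_L$ is positive, because $v_L$ is nonincreasing and exceeds $v^*$ for large $L$. Proposition 7 in Appendix A.4 applies to every tariff within the budget, since $v\ge v^*$. Taking infima over each class of tariffs and subtracting gives (12). ∎

**Remark 1.** The order $\sqrt\lambda$ depends on each session having a single rate. Suppose a charger may switch once between adjacent rates in $\{0,c/L,\dots,c\}$. It can then deliver $x$ in exactly $u=\max\{\xi,x/c\}$ hours, using the two rates $R\le r\le R'$ around $r=x/u$. The integral of its squared power is $xr+u(r-R)(R'-r)$. The variance of $Q$ is therefore at most $\lambda(v^*+\bar mc^2/(4L^2))$. By the argument of Proposition 7, order $\lambda^{1/4}$ rates then keep the extra supply bounded.

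The constant $K$ describes fine menus. For a fixed number of levels, the ratio $v_L/v^*$ can be arbitrarily large.

**Proposition 6.** *In the setting of Theorem 5, let $\Lambda=c\cdot\operatorname{ess\,sup}\tau$. Then $v_L\le\Lambda^{1/L}v^*$ for every $L$. For each $L$, there are instances with arbitrarily large $\Lambda$ in which*

$$v_L\ge\frac{\Lambda^{1/L}}{128(L+1)}\,v^* .$$

The proof is in Appendix A.3.

## 4 Numerical Studies

We evaluate the constants for the population in the case study of [12]. There $x$, $\alpha$ and $\xi$ are uniform on $[10,100]$ kWh, $[0,10]$ dollars per hour and $[0,3.5]$ hours. Take $R^{\max}=50$ kW, $\kappa=0$ and $c=25$ kW. Then $\bar m\approx2.59$ hr and $v^*\approx1267$ kW²·hr. On $[0.04,0.35]$,

$$f(\tau)=\frac{(3.5/\tau)^3-1000}{945},$$

and $f$ vanishes above $0.35$. Since $\alpha_{\min}=0$, the only available discount is $b=0$, and

$$w_F(\tau)=\frac1{\tau^2}\Big(1-\frac F5\ln\frac{F+10}F\Big)+\frac{625F}{F+10}.$$

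Numerical integration of (7) gives the following rounded values. No proof depends on them.

| Fee $F$ (dollars/hr) | 0 | 0.5 | 1 | 5 |
|---|---|---|---|---|
| $K(F)$ (kW²·hr) | 139 | 129 | 130 | 165 |

The best fee is near 0.6 dollars per hour, with $K\approx129$. The corresponding energy prices (9) are almost flat, so the parking fee alone steers the users. By comparison, $K_{\rm dir}\approx69$. For the same small loss, ordered prices need about 1.9 times as many levels as unordered ones.

To leading order, the standard deviation of $Q$ exceeds that of the best PD tariff by $5.1/L$ percent with ordered prices. The penalty is thus modest for this population. At the arrival rate $\lambda=20$ used in [12], the error term in (12) exceeds the main term, so Theorem 5 should be read as a statement about large facilities.

## 5 Conclusion

For fixed tariffs under Assumptions 1–3, we found the exact leading cost of offering $L$ service levels in place of deadlines. When some users are unhurried, it is of order $1/L$. Its constant combines the effect of rounding rates with the effect of user choice, and the second effect disappears if slow charging may cost more per kWh than fast charging. The analysis does not cover prices that respond to the state of the facility, or impatience that is correlated with the desired stay.

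## A Proofs and Additional Propositions

### A.1 Proof of Proposition 2

*Statement 1.* For $y>0$, the set of $\tau\in I$ with $0<s(\tau,\alpha)-\tau\le y$ has length at most $(n_I+1)y$. Indeed, each interior pace accounts for length at most $y$, and all paces at or beyond $\tau_2$ together account for at most $y$. Hence

$$\int_I[s-\tau]_+\,d\tau\ge\int_0^\infty\big[q_I|I|-(n_I+1)y\big]_+\,dy=\frac{q_I^2|I|^2}{2(n_I+1)} .$$

The other inequality is symmetric.

*Statement 2.* Let $U(\tau,\alpha)$ be the minimum of (1) over the menu. It is continuous and piecewise linear in $\tau$. Outside a finite set, its slope is $-\alpha$ where the user finishes late and $F$ elsewhere. Integrating over $I$ gives

$$U(\tau_1,\alpha)-U(\tau_2,\alpha)=b_I(\alpha)\,|I| . \tag{A.1}$$

The user $(\tau,\alpha)$ can copy the choice of the user $(\tau,\beta)$, so

$$U(\tau,\alpha)-U(\tau,\beta)\le\alpha_{\max}|s(\tau,\beta)-\tau| .$$

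Apply this at both endpoints, also with $\alpha$ and $\beta$ exchanged, and use (A.1).

*Statement 3.* The upper bound is the inequality $q_I\le1$. Let $s_i=s(\tau_i,\alpha)$. If $e_I(\alpha)<|I|$, then $s_1<s_2$, and so

$$U(\tau_1,\alpha)\ge V(s_1)>V(s_2)\ge U(\tau_2,\alpha)-(F+\alpha)e_I(\alpha).$$

Now use (A.1). ∎

### A.2 Proof of Corollary 4

For $\kappa>0$ put $F_0=c^2/\kappa$. If $s_-<\tau\le1/c$, then $b^\circ(\tau)\in B(\tau)$, and the pair $(F_0,b^\circ(\tau))$ gives $q=p$. Thus

$$w_{F_0}=w_{\rm dir}\quad\text{on }(s_-,1/c]. \tag{A.2}$$

*Statement 1.* Suppose $\mathbb P(\tau>1/c)=0$. If $\kappa=0$, both constants vanish. If $\kappa>0$, then (A.2) gives $K(F_0)=K_{\rm dir}$.

Conversely, suppose $\mathbb P(\tau>1/c)>0$ and $K(F)=K_{\rm dir}$ for some $F$. Then for some $\tau>1/c$ and $b\ge0$ we have $q=p$ for almost every $\alpha$. Since $p<1$, the fee $F$ is finite, and

$$(F+b)(c^2+\kappa\alpha)=\tau^{-2}(F+\alpha)$$

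identically in $\alpha$. The coefficients of $\alpha$ give $F+b>0$. The constant terms then give $F=c^2\tau^2(F+b)>F+b$, a contradiction.

*Statement 2.* Let $\tau>1/c$ and $F\ge F_0$. Every $b\ge0$ gives

$$q\ge\frac F{F+\alpha}\ge\frac{c^2}A>p .$$

So $b=0$ is optimal, and $w_F(\tau)$ is strictly increasing in $F\in[F_0,\infty]$. With (A.2), this gives $K(F)>K(F_0)$ for $F>F_0$.

Now let $F=F_0-h$ for small $h>0$. Keep the discount $b=[b^\circ(\tau)]_+$, which is optimal at $F_0$, and let $q_0\ge p$ be the value of (5) at $F_0$. Then $q=q_0-h(1-q_0)/(F+\alpha)$, so

$$(q-p)^2\le(q_0-p)^2-\frac{2h(q_0-p)(1-q_0)}{F_0+\alpha}+\frac{h^2(1-p)}{F^2}.$$

Since $\tau$ is bounded, $p$ is bounded away from zero, and the last term is $O(h^2)\,p(1-p)$. Therefore

$$w_F\le(1+O(h^2))\,w_{F_0}-h\zeta ,$$

where $\zeta(\tau)\ge0$ does not depend on $h$ and is positive for $\tau>1/c$. Concavity of the square root gives

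$$\sqrt{w_F}\le(1+O(h^2))\sqrt{w_{F_0}}-\frac{h\zeta}{2\sqrt{w_{F_0}}}.$$

Integrating against $\sqrt f$ shows that $K(F)<K(F_0)$ for small $h$.

*Statement 3.* Here $p=(c\tau)^{-2}$. Let

$$a=\frac{\mathbb E[\alpha]-\alpha_{\min}}{2\alpha_{\max}}\in(0,\tfrac12),$$

and fix $0<\varepsilon<a$. Take $x$ uniform on a short interval, and $\xi$ a mixture of two uniform laws on short intervals. Place them so that $f$ is supported on two intervals, $I_1\subset\{1-\varepsilon<p<1\}$ and $I_2\subset\{p<\varepsilon\}$. Choose the mixture weights so that $\int_{I_1}\sqrt f=\int_{I_2}\sqrt f=:S$. Then $K_{\rm dir}\le2c^2S^2\varepsilon$.

If $F\le\alpha_{\max}$, then $1-q\ge(\alpha-\alpha_{\min})/(2\alpha_{\max})$, so $p-\mathbb E_\alpha[q]\ge a-\varepsilon$ on $I_1$. If $F>\alpha_{\max}$, then $q\ge1/2$, so $\mathbb E_\alpha[q]-p\ge a-\varepsilon$ on $I_2$. In either case, Jensen's inequality gives $K(F)\ge c^2S^2(a-\varepsilon)^2/2$. Hence

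$$K/K_{\rm dir}\ge\frac{(a-\varepsilon)^2}{4\varepsilon},$$

which is unbounded as $\varepsilon\downarrow0$. ∎

### A.3 Proof of Proposition 6

*Upper bound.* Offer the rates $c\Lambda^{-k/L}$ for $1\le k\le L-1$, and one rate $c'\in(c,R^{\max})$. Set $F=0$ and let the price gaps tend to zero. In the limit, almost every user takes the slowest rate that does not finish late, or $c'$ if there is none.

The limiting mean stay is $\mathbb E\max\{\xi,x/c'\}<\bar m$, so the budget holds for small gaps. Each limiting rate is at most $(c'/c)\Lambda^{1/L}/s^*$. Letting $c'\downarrow c$ gives $v_L\le\Lambda^{1/L}v^*$.

*Lower bound.* Fix $N\ge2$, and choose units in which $R^{\max}>2N^L$. Let $x$ be uniform on $[1,2]$. For $k=0,\dots,L$, a user belongs to group $k$ with probability $\pi_k=\pi_0N^{-k}$, and then $\xi$ is uniform on $[N^{-k},2N^{-k}]$. Take $c$ just below $2N^L$, so that

$$0<\bar m-\mathbb E[\xi]\le\pi_LN^{-L}.$$

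Then $\Lambda=2c$, so $\Lambda^{1/L}\le4N$. In group $k$ we have $x/s^*\le x^2/\xi\le4N^k$, so $v^*\le4\pi_0(L+1)$.

One of the $L+1$ intervals $[N^k/4,N^{k+1}/4)$ contains no offered rate. A user of that group who takes a rate below $N^k/4$ stays at least $2N^{-k}$ hours longer than desired. The budget allows at most half of the group to do so. The others have $xr\ge N^{k+1}/4$, so $v\ge\pi_0N/8$. Hence

$$\frac{v_L}{v^*}\ge\frac N{32(L+1)}\ge\frac{\Lambda^{1/L}}{128(L+1)},$$

and $\Lambda\to\infty$ as $N\to\infty$. ∎

### A.4 Proposition 7

Consider a rule with $m<\infty$. By the marking theorem and Campbell's theorem [5], $\eta$ is Poisson with mean $\lambda m$, and $Q$ is compound Poisson with $k$th cumulant $\lambda\mathbb E[(x/r)r^k]$. Thus $Q$ has mean $\lambda\mathbb E[x]$, variance $\lambda v$, and third cumulant at most $R^{\max}\lambda v$.

These moments weight each rate by its charging time. They differ in general from the unweighted moments in the power bound of [12], which we do not use.

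**Fact (Berry–Esseen inequality [6]).** *If $Y$ is compound Poisson with nonnegative jumps, variance $\sigma^2>0$ and third cumulant $k_3<\infty$, then*

$$\sup_y\big|\mathbb P(Y-\mathbb E[Y]<\sigma y)-\Phi(y)\big|\le k_3/\sigma^3 .$$

**Proposition 7.** *Let $0<\gamma<1/2$ and $\sqrt{\lambda v}\ge2R^{\max}/\gamma$. Then the supply differs from $\lambda\mathbb E[x]+z_\gamma\sqrt{\lambda v}$ by at most $R^{\max}/\Phi'(z_{\gamma/2})$.*

**Proof.** Put $\sigma=\sqrt{\lambda v}$ and $\varepsilon=R^{\max}/\sigma\le\gamma/2$. By the Fact, the supply lies between $\lambda\mathbb E[x]+\sigma z_{\gamma+\varepsilon}$ and $\lambda\mathbb E[x]+\sigma z_{\gamma-\varepsilon}$. On $[\gamma/2,3\gamma/2]\subset[\gamma/2,1-\gamma/2]$, the map $y\mapsto z_y$ is Lipschitz with constant $1/\Phi'(z_{\gamma/2})$. The claim follows, since $\sigma\varepsilon=R^{\max}$. ∎
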